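\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\vn}[1]{[\![#1]\!]}

\title{Sharp thresholds for the global convergence of the undamped dual semismooth Newton method in control constrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the semismooth Newton method, without line search, for the Fenchel dual of a control constrained linear-quadratic problem. Let $S$ be the control-to-state operator and $\gamma$ the regularization parameter. Under a one-sided bound, the method converges from every initial guess, at a mesh-independent linear rate, if $\|S\|^2/\gamma<2\pi/(4-\pi)=7.319\ldots$. This constant cannot be increased, and we find the exact threshold for cycles of each period. The proof measures half a derivative of the iterates with respect to the iteration index. It also shows that the sharp spectral norm bound for Newton's method on absolute value equations is $0.4851\ldots$, a number previously located between $1/3$ and $1/2$. With two bounds the threshold for $\|S\|^2/\gamma$ drops to $1$, and a small change of the active set rule raises it to at least $2+2\sqrt2$. Finally, for the heat equation and every small $\gamma$, we construct open sets of targets for which the method fails, both with one bound and with two.

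\section{Introduction}
Our starting point is the tracking problem
\begin{equation}\label{P}
\min_{a\le u\le b}\ \frac12\iint_Q|y-y_d|^2\,dx\,dt+\frac\gamma2\iint_{\OO}|u|^2\,dx\,dt
\end{equation}
with the state equation
\begin{equation}\label{heat}
\partial_ty-\nu\Delta y+a_0y=u\chi_{\OO}\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0 .
\end{equation}
The set $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $O\subset\Omega$ is open and nonempty, $Q=\Omega\times(0,T)$ and $\OO=O\times(0,T)$. The target $y_d$ lies in $L^2(Q)$, and $\gamma,\nu>0$ and $a_0\ge0$ are constants. The bounds satisfy $-\infty<a\le0\le b\le\infty$ and $a<b$. We speak of \emph{one bound} if $b=\infty$ and of \emph{two bounds} otherwise. We write $y=Su$ and
\[
\beta=\|S\|^2/\gamma .
\]

Wang \cite{W} derived the Fenchel dual of (\ref{P})--(\ref{heat}) and solved its optimality system by a semismooth Newton method, called Dual+SSN. The algorithm takes full steps and is supported by a local convergence theorem. Yet the experiments in \cite{W} start from zero and need at most eight steps. This raises the question of exactly how large $\beta$ may be before full steps become unsafe.

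Dual+SSN generates the iterates of a primal-dual active set method \cite{HIK}. Sufficient conditions for the global convergence of such methods come from merit functions and require a well conditioned problem \cite{BIK,KR,KRe}, or they use an M-matrix structure \cite{HIK}. Cycles are known for P-matrices \cite{BG} and for strictly convex quadratic programs \cite{CHR}. A line search on the dual functional removes them \cite{HV,Wa}.

With one bound the method is also Newton's method for an absolute value equation $x+G|x|=d$, and the best spectral norm conditions known to us are stated in that form. Mangasarian \cite{M} proved global convergence for $\|G\|_2<1/4$. This was improved to $\|G\|_2<1/3$ in \cite{GBRS,BFP}, which corresponds to $\beta<3$. Griewank, Bernt, Radons and Streubel \cite{GBRS} gave nonsymmetric cycling examples with norm arbitrarily close to $1/2$. In the maximum norm the bound $1/2$ is indeed sufficient \cite{RR}.

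We show that in the spectral norm the answer is neither $1/3$ nor $1/2$. The sharp constants for $\|G\|_2$ and for $\beta$ are
\[
\rho_\infty=\frac{4-\sqrt{16-\pi^2}}{\pi}=0.4851\ldots,\qquad \beta_\infty=\frac{2\pi}{4-\pi}=7.319\ldots .
\]
Cycles of period $N\ge3$ first appear at $\beta_N=2/(\frac2N\cot\frac\pi{2N}-1)$, and these values decrease to $\beta_\infty$.

Testing an iteration with a Fourier multiplier in the iteration index is an idea from absolute stability theory \cite{ZF,LRP}. Cyclic symmetry was used to build counterexamples in \cite{BG,GBRS} and, for the heavy ball method, in \cite{GTD}. The new point here is that the multiplier $|1-e^{i\omega}|$ gives an inequality for active set sequences that is exact for every period.

Section 2 sets up the iteration. Section 3 proves the results for one bound, and Section 4 treats two bounds. Section 5 shows that nonconvergence occurs for the heat equation itself, in function space. Section 6 lists what remains open, and one construction is deferred to the Appendix.

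\textbf{Remark.} In Sections 2--4, $S$ may be any bounded linear operator from the real $L^2$ space of a finite measure into a Hilbert space. This covers (\ref{heat}), its lumped-mass discretization in \cite{W}, and elliptic problems. Sharpness refers to this class unless a smaller one is named.

\section{The dual Newton iteration}
\subsection{Preliminaries}
Let $\Pr$ be the pointwise projection onto $[a,b]$. The optimality system of the dual problem is
\[
p=S^*(y_d-z),\qquad z=S\Pr(p/\gamma).
\]
With $v=p/\gamma$, $B=S^*S/\gamma$ and $g=S^*y_d/\gamma$, it becomes $v+B\Pr(v)=g$, and $\|B\|=\beta$. Its unique solution $v^*$ gives the optimal control $u^*=\Pr(v^*)$.

Let $\chi_k$ be the characteristic function of $\{a\le v^k\le b\}$. One step of Dual+SSN reads
\begin{equation}\label{N}
u^{k+1}=\Pr(v^k)+\chi_k(v^{k+1}-v^k),\qquad v^{k+1}+Bu^{k+1}=g .
\end{equation}
At each point the new control is either \emph{free}, $u^{k+1}=v^{k+1}$, or \emph{fixed} at a bound. The step is well defined, because for every characteristic function $\chi$
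\begin{equation}\label{inv}
(I+B\chi)^{-1}=I-B\chi(I+\chi B\chi)^{-1}\chi,\qquad\|(I+B\chi)^{-1}\|\le1+\|B\|.
\end{equation}
The \emph{zero start} $v^0=0$ gives $u^1=v^1=(I+B)^{-1}g$. A \emph{cycle} is a nonconstant periodic sequence of iterates. We write $f=f^+-f^-$ for the decomposition into positive and negative parts.

\subsection{Reduction to an absolute value equation}\label{red}
Let $b=\infty$. After subtracting $a$ from $u$ and $v$ and changing $g$ accordingly, we may take $a=0$. The zero start then has $v^0\ge0$. Fix $\kappa\ge1+\beta$ and put $H=(I+B)/\sqrt\kappa$, whose spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. For $k\ge1$ define
\begin{equation}\label{var}
\lambda^k=(u^k-v^k)/\sqrt\kappa=Hu^k-g/\sqrt\kappa,\qquad x^k=u^k-\lambda^k,\qquad w^k=u^k+\lambda^k ,
\end{equation}
and let $x^0=v^0$. At free points $x^k=w^k=v^k$, and at fixed points $x^k=-w^k=v^k/\sqrt\kappa$. So $x^k$ and $v^k$ have the same sign. With $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$, the iteration (\ref{N}) is equivalent to
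\begin{equation}\label{A}
w^{k+1}=\sigma(x^k)\,x^{k+1},\qquad x^{k+1}+Gw^{k+1}=d ,
\end{equation}
where $G=(H+I)^{-1}(H-I)$ and $d=2(H+I)^{-1}g/\sqrt\kappa$. This is Newton's method for $x+G|x|=d$, and
\begin{equation}\label{cay}
\|G\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}

Conversely, let $G$ be a symmetric matrix that satisfies (\ref{cay}) strictly. Then $B=\sqrt\kappa(I-G)^{-1}(I+G)-I$ is positive definite and $\|B\|<\kappa-1$. Since $S=(\gamma B)^{1/2}$ is invertible, every $d$ comes from a target.

\section{The threshold for one bound}
\subsection{Half a derivative in the iteration index}
For $2\le N<\infty$ we consider real sequences on $\Z_N=\Z/N\Z$. For $N=\infty$ we consider real sequences on $\Z_\infty=\Z$ that equal one constant outside a finite set. Define
\[
\E(f,h)=\sum_{m\ge1}c_m\sum_{k\in\Z_N}(f_{k+m}-f_k)(h_{k+m}-h_k),\qquad c_m=\frac4{\pi(4m^2-1)},\qquad[f]=\E(f,f)^{1/2}.
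\]
The Fourier series of $|\sin(\omega/2)|$ gives $\sum_{m\ge1}c_m|1-e^{im\omega}|^2=|1-e^{i\omega}|$. By Parseval's identity,
\begin{equation}\label{par}
[f]^2=\operatorname*{mean}_\omega\,|1-e^{i\omega}|\,|\hat f(\omega)|^2,\qquad\hat f(\omega)=\sum_kf_ke^{-ik\omega}.
\end{equation}
For finite $N$ the mean is over $\omega=2\pi j/N$, $0\le j<N$. For $N=\infty$ it is over $[0,2\pi]$, and the constant is first subtracted from $f$.

Let $\delta_j$ be the unit sequence at $j$ and put $\mu_N=[\delta_j]^2$. By (\ref{par}),
\[
\mu_N=\frac2N\cot\frac\pi{2N},\qquad\mu_\infty=\frac4\pi .
\]
These numbers increase strictly from $\mu_2=1$ to $\mu_\infty$. We set
\[
\rho_N=\mu_N-\sqrt{\mu_N^2-1},\qquad\beta_N=\frac2{\mu_N-1}\quad(\beta_2=\infty).
\]
Then $\rho_N+\rho_N^{-1}=2\mu_N$. For $N\ge3$ the right side of (\ref{cay}) equals $\rho_N$ exactly when $\kappa=1+\beta_N$.

We use three properties of $\E$. In the last two, $\ell$ has finite support.
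\begin{enumerate}
\item[\textbf{(a)}] If $f,h\ge0$ and $f_kh_k=0$ for all $k$, then $\E(f,h)\le0$.
\item[\textbf{(b)}] If $\ell\ge0$, then $[\ell]^2\le\mu_N\sum_k\ell_k^2$.
\item[\textbf{(c)}] $\sum_k\ell_k(h_k-h_{k-1})\le[\ell]\,[h]$.
\end{enumerate}
Property (a) holds term by term. Property (b) follows from (a) on expanding $\ell=\sum\ell_j\delta_j$. Property (c) is Parseval's identity followed by the Cauchy--Schwarz inequality and (\ref{par}).

\begin{lemma}\label{key}
Let $2\le N\le\infty$. Suppose that the sequences $u,\lambda$ satisfy, for every $k$,
\begin{equation}\label{rule}
u_k\lambda_k=0,\qquad\lambda_k<0\ \Rightarrow\ u_{k-1}\le0\le\lambda_{k-1},\qquad u_k<0\ \Rightarrow\ \lambda_{k-1}\le0\le u_{k-1}.
\end{equation}
Then $\rho_N[u+\lambda]\le[u-\lambda]$.
\end{lemma}

\begin{proof}
Let $(f,\ell)$ be either $(u^+,\lambda^-)$ or $(\lambda^+,u^-)$. By (\ref{rule}), $\ell_k>0$ implies $f_k=f_{k-1}=\ell_{k-1}=0$. In particular $\ell$ has finite support. For $s\in\mathbb R$ and $h=\ell+sf$, properties (b) and (c) give
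\[
\mu_N^{-1}[\ell]^2\le\sum_k\ell_k^2=\sum_k\ell_k(h_k-h_{k-1})\le[\ell]\,[\ell+sf].
\]
So the quadratic polynomial $s\mapsto[\ell+sf]^2-\mu_N^{-2}[\ell]^2$ is nonnegative. Its discriminant yields
\[
|\E(f,\ell)|\le c\,[f]\,[\ell],\qquad c=(1-\mu_N^{-2})^{1/2}.
\]
By (a), $\E(u^+,\lambda^+)$ and $\E(u^-,\lambda^-)$ are nonpositive. Also by (a), $[u^+]^2+[u^-]^2\le[u]^2$, and likewise for $\lambda$. Hence
\[
2\E(u,\lambda)\le2c\big([u^+][\lambda^-]+[u^-][\lambda^+]\big)\le c\big([u]^2+[\lambda]^2\big).
\]
This is equivalent to $(1-c)[u+\lambda]^2\le(1+c)[u-\lambda]^2$. Finally $(1-c)/(1+c)=\mu_N^2(1-c)^2=\rho_N^2$.
\end{proof}

\subsection{Global convergence}
In this subsection $G$ need not be self-adjoint. If $\|G\|<1$, then (\ref{A}) is well defined and $x+G|x|=d$ has a unique solution $x^*$, both by the contraction principle.

\begin{theorem}\label{conv}
Let $\rho=\|G\|<1$.
\begin{enumerate}
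\item[(i)] If $\rho<\rho_N$ with $2\le N<\infty$, then (\ref{A}) has no cycle of period $N$. In finite dimensions it reaches $x^*$ in finitely many steps whenever $\rho\le\rho_\infty$.
\item[(ii)] If $\rho<\rho_\infty$, there are $C$ and $q<1$, depending only on $\rho$, such that for every $x^0$ and $k\ge1$
\[
\|x^k-x^*\|+\big\|w^k-|x^*|\big\|\le Cq^k\big\|w^1-|x^*|\big\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u^k=(w^k+x^k)/2$ and $\lambda^k=(w^k-x^k)/2$. Since $|w^k|=|x^k|$, we have $u^k\lambda^k=0$ for $k\ge1$. Where $\lambda^k\ne0$ we have $x^{k-1}\le0$, and where $u^k\neq0$ we have $x^{k-1}\ge0$. Thus (\ref{rule}) holds almost everywhere for $k\ge2$.

For a sequence of functions, let $\vn f^2$ be the integral of the pointwise quantity $[f]^2$. Equivalently,
\[
\vn f^2=\sum_mc_m\sum_k\|f^{k+m}-f^k\|^2 .
\]
If $x^k+Gw^k=d$ for all $k$, then $\vn x\le\rho\vn w$.

(i) On an $N$-periodic orbit, Lemma \ref{key} gives $\rho_N\vn w\le\vn x\le\rho\vn w$. So the orbit is constant, and a constant orbit equals $x^*$. In finite dimensions there are finitely many sign patterns, so every orbit is eventually periodic. The second claim follows because $\rho_\infty<\rho_N$ for all finite $N$.

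(ii) Let $r_k=\|(w^k)^-\|$ and fix $M\ge2$. Keep the iterates with $1\le k\le M$, and set $(x^k,w^k)=(x^*,|x^*|)$ for all other $k\in\Z$. The inequality $\vn x\le\rho\vn w$ remains true. At the added indices $u^k,\lambda^k\ge0$, so (\ref{rule}) can fail only for $k=1$.

Replace $u^1,\lambda^1$ by their positive parts, and denote the resulting sequences $u-\lambda$ and $u+\lambda$ by $\tilde x$ and $\tilde w$. Now (\ref{rule}) holds for every $k$. Each of $x,w$ has changed at one index, by a function of norm $r_1$. Lemma \ref{key} and the triangle inequality give
\[
\vn{\tilde x}\le\rho\vn{\tilde w}+(1+\rho)\sqrt{\mu_\infty}\,r_1\le\frac\rho{\rho_\infty}\vn{\tilde x}+(1+\rho)\sqrt{\mu_\infty}\,r_1 .
\]

Let $2\le k\le M$. Where $w^k<0$, (\ref{rule}) gives $\tilde x^k\tilde x^{k-1}\le0$. Hence $(w^k)^-\le|\tilde x^k-\tilde x^{k-1}|$. Since $|1-e^{i\omega}|^2\le2|1-e^{i\omega}|$, we obtain
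\[
\sum_{k=2}^Mr_k^2\le2\vn{\tilde x}^2\le C_0r_1^2,\qquad C_0=\frac{2\mu_\infty(1+\rho)^2}{(1-\rho/\rho_\infty)^2}.
\]
Let $M\to\infty$ and apply the same estimate starting from any index $k$. The tails $R_k=\sum_{j\ge k}r_j^2$ then satisfy $R_{k+1}\le C_0(R_k-R_{k+1})$. Therefore
\[
r_k^2\le R_k\le(1+C_0)\Big(\frac{C_0}{1+C_0}\Big)^{k-1}r_1^2 .
\]
From $x^k+G|x^k|-d=2G(w^k)^-$ we get $(1-\rho)\|x^k-x^*\|\le2\rho r_k$. The bounds $\|w^k-|x^*|\|\le\|x^k-x^*\|+2r_k$ and $r_1\le\|w^1-|x^*|\|$ finish the proof.
\end{proof}

\textbf{Remark.} The proof works equally for $\sigma(0)=-1$. Part (i) also holds for the convention $\sigma(0)=0$ of \cite{M}. Indeed, for a given periodic $x$, the sequence $w$ is then the mean of the two sequences obtained with $\sigma(0)=\pm1$, and $[\,\cdot\,]$ is convex.

\subsection{Extremal cycles}
\begin{theorem}\label{sharp}
Let $3\le N<\infty$ and $\rho_N<\rho<1$. There are a symmetric matrix $G$ of order $2N+1$ with $\|G\|_2<\rho$ and a vector $d$ such that (\ref{A}), started from any $x^0\ge0$, enters a cycle of minimal period $N$. This persists under small perturbations of $G$ and $d$.
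\end{theorem}

\begin{proof}
\emph{Step 1: a circulant cycle.} Let $\Lambda$ be the matrix of $\E$ on $\Z_N$. It is circulant with symbol $|1-e^{i\omega}|$. Its off-diagonal entries are negative and its kernel consists of the constants. Let $h$ solve
\[
\Lambda h=\delta_1-\delta_0,\qquad h_0=0 .
\]
Then $|\hat h(\omega)|=1$ for $\omega\ne0$, and so $h_1=h^\top\Lambda h=\mu_N$. At a minimum point of $h$ we have $(\Lambda h)_k<0$, which forces $k=0$. Thus $h_k>0$ for $k\ne0$. For $\varepsilon>0$ put
\[
\xi=h-\rho_N\delta_1-\varepsilon\delta_0,\qquad\eta=h-\rho_N^{-1}\delta_1-\varepsilon\delta_0 .
\]
We have $\xi_1=-\eta_1=(\mu_N^2-1)^{1/2}>0$. So $\xi_0<0$, all other entries of $\xi$ are positive, and $\eta_k=\sigma(\xi_{k-1})\xi_k$ for all $k$.

For complex $\zeta$ with $|\zeta|=1$ one has $|\zeta-\rho_N|=\rho_N|\zeta-\rho_N^{-1}|\ne0$. Hence at $\varepsilon=0$ we have $|\hat\xi(\omega)|=\rho_N|\hat\eta(\omega)|\neq0$ for every $\omega\ne0$. Let $G_0$ be the real circulant matrix with symbol $-\hat\xi/\hat\eta$ for $\omega\ne0$ and $\rho_N$ for $\omega=0$. For small $\varepsilon$ it satisfies $\|G_0\|_2<\rho$.

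The vector $d_0=\xi+G_0\eta$ is constant. Therefore the shifts $X^k=(\xi_{k+i})_i$ and $W^k=(\eta_{k+i})_i$ form a cycle of (\ref{A}) for $(G_0,d_0)$. It has $N$ different sign patterns and no zero entry.

\emph{Step 2: symmetrization.} The matrix
\[
G_1=\frac12\begin{bmatrix}G_0+G_0^\top&G_0-G_0^\top\\G_0^\top-G_0&-G_0-G_0^\top\end{bmatrix}
\]
is symmetric. It maps $(W,W)$ to $(G_0W,-G_0W)$ and $(W,-W)$ to $(G_0^\top W,G_0^\top W)$, so $\|G_1\|_2=\|G_0\|_2$. The vectors $\bar x^k=(X^k,-X^k)$ and $\bar w^k=(W^k,W^k)$ form a cycle for $G_1$ and $d_1=(d_0,-d_0)$.

\emph{Step 3: the initial guess.} Define $e$ by $(I+G_1)\bar x^1=d_1+2e$. For $\tau>0$ let
\[
G=\begin{bmatrix}G_1&\tau e\\\tau e^\top&0\end{bmatrix},\qquad d=\begin{bmatrix}d_1+e\\-1/\tau\end{bmatrix}.
\]
Write the new iterate as $(x,t/\tau)$ and the sign matrix of the previous one as $\operatorname{diag}(\Sigma,s)$. The Newton step becomes
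\[
x+G_1\Sigma x+st\,e=d_1+e,\qquad t+\tau^2e^\top\Sigma x=-1 .
\]
At $\tau=0$ we have $t=-1$. The first step has $\Sigma=I$ and $s=1$, and gives $x=\bar x^1$. All later steps have $s=-1$ and follow the cycle of Step 2.

Only finitely many nonsingular systems occur, and their solutions have no zero entry. The sign patterns are therefore unchanged for small $\tau>0$, and under further small perturbations of the data. For small $\tau$ we also have $\|G\|_2<\rho$.
\end{proof}

Through Subsection \ref{red}, Theorems \ref{conv} and \ref{sharp} give our main result.

\begin{theorem}\label{main}
Let $b=\infty$.
\begin{enumerate}
\item[(i)] If $\beta<\beta_\infty=2\pi/(4-\pi)$, then $(u^k,v^k)\to(u^*,v^*)$ for every target and every initial guess. The convergence is R-linear with constants depending only on $\beta$. In finite dimensions the method terminates whenever $\beta\le\beta_\infty$.
\item[(ii)] If $\beta<\beta_N$, there is no cycle of period $N$.
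\item[(iii)] For $3\le N<\infty$ and every $\beta'>\beta_N$, there is a problem with $\beta<\beta'$ for which the zero start leads to a cycle of minimal period $N$. In particular the constant in (i) is optimal.
\end{enumerate}
\end{theorem}

The first thresholds are $\beta_3=6+4\sqrt3$ and $\beta_4=4+4\sqrt2$. The value $\beta_2=\infty$ recovers the known absence of cycles of period two \cite{BG}. The first period with $\rho_N<1/2$ is $N=7$.

\textbf{Remark.} Every symmetric positive definite matrix is a multiple of some $I+B$, with $B\ge0$ and $1+\|B\|$ equal to its condition number. So the primal-dual active set method for strictly convex quadratic programs with nonnegativity constraints always terminates if the condition number is at most $(4+\pi)/(4-\pi)$. No larger number has this property.

\section{The thresholds for two bounds}
Let $b<\infty$. A point can now jump from one bound to the other in a single step, and this lowers the threshold.

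\subsection{The original rule}
The first part of the next theorem is the standard contraction estimate for Newton's method. The second part shows that it is sharp within the discrete problems of \cite{W}.

\begin{theorem}\label{two}
If $\beta<1$, then (\ref{N}) converges linearly from every initial guess. Conversely, let $\beta'>1$ and $O=\Omega$. Fix a backward Euler, lumped-mass discretization of (\ref{heat}) with at least two unknown time levels. There are $a_0$, $\gamma$ and $y_d$ with $\beta=\beta'$ for which the zero start leads to a cycle of period two.
\end{theorem}

\begin{proof}
Write $\Pr(v^k)-\Pr(v^*)=\vartheta_k(v^k-v^*)$ with $0\le\vartheta_k\le1$. For $k\ge1$ the errors $e^k=S(u^*-u^k)$ satisfy $v^k-v^*=S^*e^k/\gamma$ and
\[
(I+\gamma^{-1}S\chi_kS^*)e^{k+1}=\gamma^{-1}S(\chi_k-\vartheta_k)S^*e^k .
\]
Hence $\|e^{k+1}\|\le\beta\|e^k\|$, and $v^k$ and $u^k$ converge.

For the converse, the discrete operator is $S=(L_0+a_0I)^{-1}$. The matrix $L_0$ does not depend on $a_0$, and $L_0+L_0^*$ is not diagonal. Take $\gamma=\|S\|^2/\beta'$. As $a_0\to\infty$ we have $B\to\beta'I$. For large $a_0$ the matrix $B^{-1}=\gamma(L_0+a_0I)(L_0^*+a_0I)$ is not diagonal, so neither is $F=(I+B)^{-1}$.

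We can thus choose an index $i$ and a vector $\xi$ with $\xi_i=0$, $\xi_j\in[1,2]$ for $j\ne i$, and $(F\xi)_i\ne0$. For large $a_0$ we also have $B_{ii}>1$ and $(F\xi)_j>0$ for $j\ne i$. Let $0<\varepsilon<(B_{ii}-1)(b-a)$ and choose the target so that
\[
g=aB\mathbf 1+(b+\varepsilon)\delta_i-R\xi .
\]
For large $R$, the iterate $v^1=Fg$ has $v^1_j<a$ for $j\ne i$ and $v_i^1\notin[a,b]$. The control $a\mathbf 1$ gives $v_i=b+\varepsilon>b$. The control $a\mathbf 1+(b-a)\delta_i$ gives $v_i<a$. For large $R$ both give $v_j<a$ for $j\neq i$, so the iteration alternates between them.
\end{proof}

\subsection{Releasing a bound before changing it}
Following the block pivoting methods for box constraints \cite{JP}, one may forbid the direct jump. After a first step (\ref{N}), put
\[
\mathcal L_k=\{v^k<a,\ u^k\le a\},\qquad\mathcal U_k=\{v^k>b,\ u^k\ge b\},
\]
and solve $v^{k+1}+Bu^{k+1}=g$ with
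\begin{equation}\label{rel}
u^{k+1}=a\ \text{ on }\mathcal L_k,\qquad u^{k+1}=b\ \text{ on }\mathcal U_k,\qquad u^{k+1}=v^{k+1}\ \text{ elsewhere}.
\end{equation}
The linear systems have the same form as before.

\begin{theorem}\label{release}
If $\beta<2+2\sqrt2$, then (\ref{rel}) converges R-linearly from every initial guess, at a rate depending only on $\beta$.
\end{theorem}

\begin{proof}
Let $\kappa=1+\beta$, so that $s=\kappa^{1/2}+\kappa^{-1/2}<2\sqrt2$. Define $\lambda^k$ and $\lambda^*$ as in (\ref{var}). Put $\xi_k=u^k-u^*$ and $\eta_k=\lambda^k-\lambda^*=H\xi_k$. Since $I+H^2\le sH$,
\[
E_k:=\|\xi_k\|^2+\|\eta_k\|^2\le s\langle\xi_k,\eta_k\rangle .
\]
We claim that pointwise
\begin{equation}\label{charge}
2\sqrt2\sum_{k=3}^M\xi_k\eta_k\le\sum_{k=1}^M(\xi_k^2+\eta_k^2).
\end{equation}
Fix a point and call $k$ \emph{positive} if $\xi_k\eta_k>0$. Note that membership in $\mathcal U_j$ implies $u^j\ge b$ and $\lambda^j\le0$. To each positive $k\ge3$ we assign a square belonging to an earlier index that is not positive. Up to exchanging the two bounds, there are two cases.

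\emph{The control $u^k$ is fixed at $b$.} Then $u^*<b$, so $\lambda^*\ge0$. The point lies in $\mathcal U_{k-1}$, whence $\xi_{k-1}\ge\xi_k>0\ge\eta_{k-1}$. We assign $\xi_{k-1}^2$, which is at least $\xi_k^2$.

\emph{The control $u^k$ is free and $\lambda^*>0$.} Then $u^*=a$ and $\eta_k=-\lambda^*$. The point is not in $\mathcal L_{k-1}$, so $u^{k-1}\ge a$. If $\lambda^{k-1}\le0$, let $j=k-1$. If $\lambda^{k-1}>0$, then $u^{k-1}$ is fixed, and it is fixed at $b$ because the point is not in $\mathcal L_{k-1}$. The point then lies in $\mathcal U_{k-2}$, and we let $j=k-2$. In both situations $\xi_j\ge0$ and $\eta_j\le\eta_k<0$. We assign $\eta_j^2$, which is at least $\eta_k^2$.

The square $\xi_j^2$ can only be assigned to $j+1$. The square $\eta_j^2$ can only be assigned to $j+1$ if $u^{j+1}$ is free, and only to $j+2$ otherwise. So no square is used twice. The inequality $2\sqrt2\,\xi\eta\le\min\{2\xi^2+\eta^2,\ \xi^2+2\eta^2\}$ now gives (\ref{charge}).

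Integrating and shifting the index, we find
\[
\sum_{k=j+2}^ME_k\le\frac s{2\sqrt2}\sum_{k=j}^ME_k\qquad(j\ge1).
\]
So $\sum E_k$ converges and its tails decay geometrically.
\end{proof}

\textbf{Remark.} The cycles of Theorem \ref{main} can be scaled so that they stay below $b$. Hence the optimal constant for (\ref{rel}) lies between $2+2\sqrt2$ and $\beta_\infty$.

\section{Nonconvergence for the heat equation}
The preceding examples are finite-dimensional, and one might hope that the positivity and smoothing of the heat flow prevent failure. We show that they do not. From now on $S$ is given by (\ref{heat}) and $A=S^*S$. The operator $S$ is compact and injective, so $S^*$ has dense range. By the maximum principle, $A$ preserves nonnegativity and boundedness.

\subsection{Stability of cycles}
Call a cycle $(\bar u^k,\bar v^k)$ of (\ref{N}) \emph{strict} if, for some constant $C$ and almost everywhere,
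\[
d_k:=\min\{|\bar v^k-a|,\ |\bar v^k-b|,\ b-a\}>0,\qquad|\bar v^{k+1}-\bar v^k|\le Cd_k .
\]
The following lemma holds on any finite measure space.

\begin{lemma}\label{stab}
Let $B$ be compact and let the data $(B,g)$ have a strict cycle. There is $\varepsilon>0$ with the following property. Let $v^k$ be iterates for data $(B',g')$, with $B'$ self-adjoint and nonnegative. Put
\[
h=g'-g,\qquad\tilde h=\min\{|h|,b-a\},\qquad e^k=v^k-\bar v^k-h .
\]
If $\|B'-B\|<\varepsilon$, $\|\tilde h\|<\varepsilon$ and $\|e^j\|<\varepsilon$ for some $j$, then $v^k$ does not converge.
\end{lemma}

\begin{proof}
Let $\varepsilon\le\eta\le1$ and suppose that $\|e^k\|\le\eta$. Subtracting the two iterations gives
\begin{gather*}
(I+B'\chi_k)e^{k+1}=-B'r+(B-B')\bar u^{k+1},\\
r=\Pr(v^k)-\Pr(\bar v^k)-\chi_ke^k+(\chi_k-\bar\chi_k)(\bar v^{k+1}-\bar v^k).
\end{gather*}
Let $X=\{\tilde h+|e^k|\ge d_k\}$. Outside $X$ we have $\tilde h=|h|$, and $v^k$ and $\bar v^k$ lie on the same affine piece of $\Pr$. There $r=\chi_kh$. On $X$, strictness gives $|r|\le C(\tilde h+|e^k|)$. By (\ref{inv}),
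\[
\|e^{k+1}\|\le C_1\big(\varepsilon+\|B\chi_X\|\,\eta\big),
\]
where $C_1$ depends only on $B$ and the cycle.

For every $s>0$ we have $|X|\le|\{d_k<s\}|+4\eta^2/s^2$. So $|X|\to0$ uniformly as $\eta\to0$. Since $B$ is compact, $\|B\chi_X\|\to0$ uniformly as well. Choose $\eta$ so small that $C_1\|B\chi_X\|\le\frac12$ and $3\eta<\max_k\|\bar v^{k+1}-\bar v^k\|$. Then choose $\varepsilon\le\eta$ with $C_1\varepsilon\le\eta/2$.

By induction $\|e^k\|\le\eta$ for all $k\ge j$. Consequently $\|v^{k+1}-v^k\|>\eta$ for infinitely many $k$.
\end{proof}

\subsection{Two bounds and the zero start}
Define
\[
\gamma_c=\sup_{E\subset\OO,\ |E|>0}\ \operatorname*{ess\,inf}_E\,A\chi_E .
\]
For a closed ball $E\subset\OO$, the function $A\chi_E$ is continuous and positive on $E$. Thus $\gamma_c>0$.

\begin{theorem}\label{heat2}
Let $b<\infty$ and $\gamma<\gamma_c$. There is a nonempty open set of targets in $L^2(Q)$ for which (\ref{N}) does not converge from the zero start. In particular this happens for some $y_d\in C_c^\infty(Q)$.
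\end{theorem}

\begin{proof}
Choose $E$ and $\delta>0$ with $B\chi_E\ge1+2\delta$ on $E$, and let $D=b-a$. Put
\[
\bar u^1=a,\qquad\bar u^2=a+D\chi_E,\qquad\bar v^1=(b+\delta D)\chi_E+(a-D)(1-\chi_E),\qquad\bar v^2=\bar v^1-DB\chi_E .
\]
Then $\bar v^2\le a-\min\{\delta,1\}D$ almost everywhere. These functions form a strict cycle for $g=\bar v^1+B\bar u^1$. Let $\varepsilon$ be given by Lemma \ref{stab}.

For $\xi\in L^2(\OO)$ take $g'=(I+B)(\bar v^1+\xi)$. The zero start gives $v^1=\bar v^1+\xi$. With $\xi_0=\bar u^1-\bar v^1$ we find
\[
e^1=B(\xi_0-\xi),\qquad h=\xi-e^1,\qquad\|\tilde h\|\le D\,|\{\xi\ne0\}|^{1/2}+\|e^1\| .
\]
Fix $s\in(0,1)$ with $D(s|\OO|)^{1/2}<\varepsilon$. Let $\xi$ equal $\xi_0/s$ where the fractional part of $jt$ is less than $s$, and zero elsewhere. As $j\to\infty$, the measure of this set tends to $s|\OO|$ and $\xi\rightharpoonup\xi_0$. By compactness $e^1\to0$.

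The hypotheses of Lemma \ref{stab} therefore hold for large $j$. They are open conditions on $g'$. Since $S^*$ has dense range, they hold for $g'=S^*y_d/\gamma$ with $y_d$ in a nonempty open set.
\end{proof}

\textbf{Remark.} The conditions are also open in $B'$. Consider a discretization whose data $B_h,g_h$, extended by piecewise constants, converge in norm. It inherits the failure on all sufficiently fine meshes.

\textbf{Example.} Take $\Omega=O=(0,1)^2$, $T=\nu=1$ and $a_0=0$, as in Example 1 of \cite{W}. Let $R=[\frac14,\frac34]^2$ and $E=R\times(0,\frac12)$. On $(0,1)$ we have $\chi_{[1/4,3/4]}\ge\frac12(\sin\pi x-\sin3\pi x)$, and on $[\frac14,\frac34]$ we have $\sin3\pi x\le\sin\pi x$. Applying the heat flow in each variable gives
\[
e^{\tau\Delta}\chi_R\ge\tfrac18\big(e^{-\pi^2\tau}-e^{-9\pi^2\tau}\big)^2\quad\text{on }R .
\]
Hence, on $E$,
\[
A\chi_E=\frac12\int_0^{1/2}\!\!\int_{|t-r|}^{2-t-r}e^{\tau\Delta}\chi_R\,d\tau\,dr\ge\frac1{16}\int_0^{1/2}\tau\big(e^{-\pi^2\tau}-e^{-9\pi^2\tau}\big)^2d\tau>1.4\cdot10^{-4}.
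\]
So at the value $\gamma=10^{-5}$ used in \cite{W}, a change of target alone can make Dual+SSN fail.

In the other direction, $\|S\|\le1/(2\pi^2)$. Convergence for all targets is thus guaranteed for $\gamma\ge2.6\cdot10^{-3}$ with two bounds, for $\gamma\ge5.4\cdot10^{-4}$ with the rule (\ref{rel}), and for $\gamma\ge3.6\cdot10^{-4}$ with one bound.

\subsection{One bound}
With one bound there are no cycles of period two. We build one of period three from the failure of the maximum principle for the fourth-order operator $A^{-1}$. Let $D_0,D_1$ be open balls with disjoint closures contained in $O$. Put $Z_j=\overline{D_j}\times(0,T)$ and $\theta=T-t$.

\begin{lemma}\label{pot}
There are functions $f_k$, $k\in\Z_3$, supported in $Z_0\cup Z_1$, and constants $c,C,\delta>0$ with the following properties. We have $f_0+f_1+f_2=0$, and $V_k=Af_k$ satisfies $|f_k|+|V_k|\le C\theta$. For $j=0,1$,
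\[
f_j=-\delta\theta,\qquad V_j\ge c\theta,\qquad V_{j+1}\le-c\theta,\qquad V_{j+2}\le-c\theta\qquad\text{on }Z_j .
\]
\end{lemma}

The proof is given in the Appendix.

\begin{theorem}\label{heat1}
Let $b=\infty$. For every sufficiently small $\gamma$ there is a nonempty open set of pairs $(y_d,v^0)\in L^2(Q)\times L^2(\OO)$ for which (\ref{N}) does not converge.
\end{theorem}

\begin{proof}
As before we may take $a=0$.

\emph{Step 1: a cycle on an enlarged space.} Let $\widehat\OO=\OO\times(0,1)$. Let $J$ denote integration over the last variable, and put $\widehat B=J^*BJ$. We define $\bar v^k$ on $\widehat\OO$ so that $\bar v^{k+1}-\bar v^k=V_k$ for $k\in\Z_3$, and we set $\bar u^{k+1}=\chi_{\{\bar v^k\ge0\}}\bar v^{k+1}$. One of the three values $\bar v^k$ can be chosen freely at each point.

Fix a small $\eta\in(0,c/2)$. Over a point of $Z_j$, divide $(0,1)$ into three intervals.
\begin{enumerate}
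\item[\textbf{(a)}] On an interval of length $\gamma\delta/\eta$ let $\bar v^j=-\eta\theta$. The signs of $(\bar v^j,\bar v^{j+1},\bar v^{j+2})$ are $(-,+,+)$, and
\[
(\bar u^j,\bar u^{j+1},\bar u^{j+2})=(-\eta\theta,\ 0,\ |V_{j+2}|-\eta\theta).
\]
\item[\textbf{(b)}] On an interval of length $\gamma\alpha$ let $\bar v^{j+1}=|V_{j+1}|/2$, where
\[
\alpha=\frac2{|V_{j+1}|}\Big(f_{j+1}+\frac\delta\eta\big(|V_{j+2}|-\eta\theta\big)\Big).
\]
The signs are $(-,+,-)$, and $(\bar u^j,\bar u^{j+1},\bar u^{j+2})=(0,\ 0,\ -|V_{j+1}|/2)$.
\item[\textbf{(c)}] On the remaining interval let $\bar v^0=-1-CT$. Then all $\bar v^k\le-1$ and all $\bar u^k=0$.
\end{enumerate}
Over points outside $Z_0\cup Z_1$ we use (c) on the whole interval. By Lemma \ref{pot}, for small $\eta$ the function $\alpha$ is nonnegative and bounded. It does not depend on $\gamma$, so the intervals fit into $(0,1)$ for all small $\gamma$.

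On $Z_j$ these choices give $J(\bar u^{k+1}-\bar u^k)=-\gamma f_k$ for $k=j$ and $k=j+1$. The same holds for $k=j+2$, since both sides sum to zero over $k$. Outside $Z_0\cup Z_1$ both sides vanish. Thus $g=\bar v^k+\widehat B\bar u^k$ is independent of $k$, and we have a cycle. It is strict, because each $|\bar v^k|$ is bounded below by a positive multiple of $\theta$.

\emph{Step 2: return to $\OO$.} Partition $\OO$ into finitely many cells of positive measure and small diameter, and let $\Pi$ be the cellwise mean. Choose a measure preserving isomorphism, modulo null sets, that maps each product of a cell with $(0,1)$ onto that cell. It induces a unitary map $U:L^2(\widehat\OO)\to L^2(\OO)$ which commutes with pointwise operations and satisfies $\Pi U=\Pi J$. Since $S$ is compact,
\[
\|SU-SJ\|\le2\|S(I-\Pi)\|\to0
\]
as the diameters tend to zero.

So Lemma \ref{stab} applies to $B'=U^*BU$ for a fine partition and all $(g',v^0)$ near $(g,\bar v^0)$. The map $U$ carries these iterations to those for $(B,Ug')$. The density of the range of $S^*$ completes the proof.
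\end{proof}

\section{Conclusions}
We have determined how large $\|S\|^2/\gamma$ may be if the undamped dual Newton method is to converge for all data. The threshold is $2\pi/(4-\pi)$ for one bound and $1$ for two bounds, and starting from zero improves neither value. Forbidding jumps between the bounds enlarges the guaranteed range by a factor of at least $2+2\sqrt2$, at no extra cost per step. For the heat equation some restriction on $\gamma$, or some globalization, is necessary even with one bound.

Three questions are not settled here. The first is the exact constant for the rule (\ref{rel}). The second is the exact critical $\gamma$ for a fixed heat operator, for which our results give only upper and lower bounds. The third is whether the failure in Theorem \ref{heat1} can be reached from the zero start.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{pot}]
Let $\mathcal A=a_0-\nu\Delta$, $L=\partial_t+\mathcal A$ and $L^*=-\partial_t+\mathcal A$, so that $LL^*=-\partial_t^2+\mathcal A^2$. We first show that for every $\varepsilon>0$ there is $F_0$, supported in $Z_1$, with
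\[
|F_0|\le C_\varepsilon\theta,\qquad AF_0\ge\theta\ \text{ on }Z_0,\qquad|AF_0|\le\varepsilon\theta\ \text{ on }Z_1 .
\]

Let $\Omega'=\Omega\setminus\overline{D_1}$ and take a nonzero $\varphi\in C_c^\infty(0,T)$ with $\varphi\ge0$. In $\Omega'\times(0,T)$ solve
\begin{gather*}
Ly=0,\qquad y(0)=0,\qquad y=\varphi\ \text{ on }\partial D_1,\qquad y=0\ \text{ on }\partial\Omega,\\
L^*V=y,\qquad V(T)=0,\qquad V=0\ \text{ on }\partial\Omega'.
\end{gather*}
The equations prescribe $\partial_t^{2i}V(T)=0$ and $\partial_t^{2i+1}V(T)=-\partial_t^{2i}y(T)$. These vanish on $\partial D_1$, so all compatibility conditions hold there. By parabolic regularity, $y$ and $V$ are smooth on $(\Omega\setminus D_1)\times[0,T]$.

Every component of $\Omega'$ borders on $D_1$. The strong maximum principle thus gives $y(T)>0$ in $\Omega'$ and $V>0$ in $\Omega'\times[0,T)$. Since $V/\theta\to y(T)$ as $t\to T$, we may scale $\varphi$ so that $V\ge\theta$ on $Z_0$.

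Extend $V$ smoothly into $D_1$ by a linear extension operator that does not depend on time \cite{Se}. The identities $V(T)=\partial_t^2V(T)=0$ are preserved. The function $V/\theta$ is continuous up to $t=T$ and vanishes on $\partial D_1\times[0,T]$. Inside $D_1$, multiply $V$ by a spatial cutoff that equals one near $\partial D_1$ and is supported in a thin layer. This gives $|V|\le\varepsilon\theta/2$ on $Z_1$.

The function $\psi=(L^*V)(0)$ is smooth and supported in $\overline{D_1}$. Add $\zeta(t)\psi$ to $V$, where $\zeta$ is smooth, vanishes for $t\ge T/2$, and has $\zeta(0)=0$ and $\zeta'(0)=1$. Then $(L^*V)(0)=0$. If $\|\zeta\|_\infty$ is small, we still have $|V|\le\varepsilon\theta$ on $Z_1$.

Now $F_0=LL^*V$ is smooth, is supported in $Z_1$, and vanishes at $t=T$. Moreover $SF_0=L^*V$ and $AF_0=V$ on $\OO$. So $F_0$ has the required properties. Define $F_1$ in the same way with the balls exchanged.

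Let $F=\theta\chi_{Z_0\cup Z_1}$. The function $SF$ is bounded, continuous and positive in $\Omega\times(0,T]$. Hence $c_1\theta\le AF\le c_2\theta$ on $Z_0\cup Z_1$ for some $0<c_1\le c_2$. Take $\delta=1/(4c_2)$ and $\varepsilon=\delta c_1/2\le1/8$, and put
\[
f_0=F_0-\delta F,\qquad f_1=F_1-\delta F,\qquad f_2=-f_0-f_1 .
\]
On $Z_j$, $j=0,1$, we obtain
\[
f_j=-\delta\theta,\qquad V_j\ge\tfrac34\theta,\qquad-\tfrac38\theta\le V_{1-j}\le-\varepsilon\theta,\qquad V_2\le-\tfrac38\theta .
\]
Finally, the maximum principle gives $|V_k|\le T\|f_k\|_\infty\,\theta$ everywhere.
\end{proof}

\end{document}
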